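\documentclass{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Dn}{\mathcal D_n}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\theta}{\vartheta}

\begin{document}

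\title{The Gibbs posterior for sparse neural networks prefers sharp minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask which networks are drawn from the Gibbs posterior of Steffen and Trabs for sparse deep ReLU nets. For typical regression functions of effective dimension $N$, a draw with $L$ layers has of exact order $N/(L\log n)$ active weights, half of which are not connected to the output. The draw attains the minimax rate, but only if its weights are stored with of order $L\log n$ binary digits. It lies in a minimum of the empirical risk that is as sharp as the architecture permits, up to a constant in the exponent, although flat minima with the same rate exist. As a consequence, a stationary Metropolis-adjusted Langevin chain freezes unless its step size is below $n^{-cL}$. The results hold for the Bayesian posterior and at every higher temperature.
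\end{abstract}

\section{Introduction}

A common explanation for the success of Bayesian neural networks is that the posterior favors flat minima of the empirical risk. Such minima occupy a large volume, and their weights need only be known to low precision, see \citet{MacKay}, \citet{HvC} and \citet{HS}. The same idea underlies the PAC-Bayes bounds of \citet{DR}. While \citet{DPBB} have pointed out that sharp minima can generalize too, this does not tell us which kind a posterior chooses when both are available. In this work we answer that question for the Gibbs posterior of \citet{ST}, which is built on a mixture of uniform priors over sparse sets of weights. For typical regression functions, it chooses the sharp ones.

\medskip

The statistical theory of sparse deep networks, see \citet{SH}, \citet{PR} and \citet{ST}, is mainly concerned with the fitted function. Less is known about the network that represents it. Let $N=n^{d/(2\beta+d)}$ be the effective dimension of a $\beta$-regular function of $d$ variables at sample size $n$. For a closely related prior, \citet{PR} have shown that the posterior uses $O(N\log^{2\delta}n)$ weights for any $\delta>1$. The closest result to ours is due to \citet{Ohn}. He considers a prior on fully connected architectures with a polynomial bound on the path norm. For regression functions given by random wavelet series, his posterior contracts at the minimax rate without logarithmic factor and selects about the oracle complexity, which is $N/\log n$. The bound on the path norm forces every network to be stable under polynomially small perturbations of its weights.

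We show that, in the absence of such a constraint, the posterior leaves the class of stable networks. With $L$ layers it selects of exact order $N/(L\log n)$ weights. The path norm of a draw is $n^{\Theta(L)}$, and the region of small empirical risk on its active set has volume $n^{-\Theta(L)}$ per coordinate. Networks with few weights of very high precision are known from the bit extraction technique of \citet{BMM} and \citet{BHLM}. They form the ``deep discontinuous phase'' in the approximation theory of \citet{Y18} and \citet{YZ}. In these works they are constructed by hand. Here, a standard prior and noisy observations of a smooth function lead to the same scaling.

\medskip

The reason is the following. Activating a weight in a useful position costs a power of $n$ in prior mass. The digits of a uniformly distributed weight, on the other hand, are fair coins, and each of them costs only the information that it carries. It is therefore cheapest to use few weights and to read as many digits from each as the depth allows. Oracle inequalities cannot detect this, since flat and sharp networks both have a cost of order $N$. We have to control the logarithm of the normalizing constant up to an error of order $N/L$. To this end we combine bit extraction with tools from rate distortion theory, see \citet{Berger}. Viewing denoising as lossy compression of the data is in the spirit of \citet{Donoho}.

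\medskip

\citet{ST} propose to sample by a Metropolis-adjusted Langevin algorithm (MALA) with reversible jumps. Our results imply that, at their depth $L\asymp\log n$, this chain rejects almost all proposals of polynomially small variance, even when it is started from the posterior itself. This obstruction is different from the loss of efficiency caused by the kink of the ReLU, which \citet{DHN} have found for Hamiltonian Monte Carlo.

\medskip

Section~\ref{sec:method} recalls the method, and Section~\ref{sec:results} contains the results. The proofs are collected in Section~\ref{sec:proofs}.

\section{Estimation method}\label{sec:method}

The sample $\Dn=(\X_i,Y_i)_{i=1,\dots,n}$ consists of independent copies of $(\X,Y)\in[0,1]^p\times\R$, where $Y=f(\X)+\varepsilon$. For a function $g$ we write
\[
R_n(g)\coloneqq\frac1n\sum_{i=1}^n(Y_i-g(\X_i))^2,\qquad \Ex_n(g)\coloneqq R_n(g)-R_n(f),\qquad \Ex(g)\coloneqq\|g-f\|^2_{L^2(\P^{\X})}.
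\]
The Euclidean norm and the maximum norm of a vector are $|\cdot|$ and $|\cdot|_\infty$, and $x_+\coloneqq x\vee0$.

\subsection{Sparse neural networks}

A ReLU network with $L$ hidden layers of width $r$ is given by $\x^{(0)}\coloneqq\x$ and
\begin{equation}\label{eq:net}
\x^{(l)}\coloneqq\big(W^{(l)}\x^{(l-1)}+v^{(l)}\big)_+\in\R^r,\quad l=1,\dots,L,\qquad g_\theta(\x)\coloneqq W^{(L+1)}\x^{(L)}+v^{(L+1)}.
\end{equation}
The vector $\theta$ collects the $P=(p+1)r+(L-1)(r+1)r+r+1$ entries of the matrices and shifts, all of which we call weights. The output is clipped to $f_\theta\coloneqq(-C)\vee(g_\theta\wedge C)$.

The \emph{active set} of $\theta$ is $\I(\theta)\coloneqq\{i:\theta_i\ne0\}$. A neuron is \emph{connected} if it is the output neuron or if a path of active weights leads from it to the output. The \emph{core} $\I^\circ(\theta)\subseteq\I(\theta)$ consists of the active incoming weights, including the shifts, of connected neurons. The function $f_\theta$ only depends on the weights in the core.

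We write $[\theta]_b$ for the vector obtained by rounding each weight towards zero to a multiple of $2^{-b}$. As in \citet{Ohn}, the \emph{path norm} is
\[
\Gamma(\theta)\coloneqq1\vee\max_{1\le l\le m\le L+1}\big\|\,|W^{(m)}|\cdots|W^{(l)}|\,\big\|_{\infty\to\infty},
\]
where absolute values are taken entrywise and $\|\cdot\|_{\infty\to\infty}$ is the largest row sum.

\subsection{Prior and posterior distribution}

For $\emptyset\ne\I\subseteq\{1,\dots,P\}$ let $\mathcal S_\I\coloneqq\{\theta\in[-B,B]^P:\I(\theta)\subseteq\I\}$. Denote the $|\I|$-dimensional Lebesgue measure on this cube by $\vol_\I$ and the uniform distribution by $\Pi_\I$. The prior and the Gibbs posterior of \citet{ST} are
\begin{equation}\label{eq:prior}
\Pi\coloneqq\frac1{1-2^{-P}}\sum_{\I\neq\emptyset}2^{-|\I|}\binom P{|\I|}^{-1}\Pi_\I,\qquad
\Pi_\lambda(\dd\theta\mid\Dn)\coloneqq\frac1Z\,\e^{-\lambda R_n(f_\theta)}\,\Pi(\dd\theta),
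\end{equation}
with normalizing constant $Z$. We write $\lambda=n/(2T)$ and call $T$ the temperature. For $\mathcal N(0,\sigma^2)$ errors, $T=\sigma^2$ gives the Bayesian posterior.

\subsection{MCMC algorithm}

Consider a Markov chain $(\theta^{(k)})_{k\ge0}$ that leaves $\Pi_\lambda(\cdot\mid\Dn)$ invariant and proceeds as follows. It first selects a nonempty set $\I$ and a vector $\mu\in\R^\I$, by any randomized rule that may depend on the current state and on the data. It then draws a proposal that has distribution $\mathcal N(\mu,h^2I)$ on $\I$ and vanishes elsewhere. Finally, it moves to the proposal or stays where it is. We call this a \emph{Gaussian Metropolis chain with step size $h$}. The sampler in \citet[Section~5]{ST} is an example. There $\I$ differs from the current active set by at most one index, and $\mu$ is a gradient step.

\section{Size and sharpness of a posterior draw}\label{sec:results}

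If $f$ is itself a small network, its regularity says nothing about the size of a posterior draw. We therefore study functions that are typical for a given regularity $\beta>0$ and intrinsic dimension $d\in\N$. Let $\psi\in C^q(\R^d)$, for an integer $q\ge8(2\beta+d)$, be supported in $[0,1]^d$ and such that
\[
\psi_{jk}(\x)\coloneqq2^{jd/2}\psi\big(2^j(x_1,\dots,x_d)-k\big),\qquad j\in\N_0,\ k\in\{0,\dots,2^j-1\}^d,
\]
are orthonormal in $L^2([0,1]^d)$. For instance, if $\psi_0$ is a $C^q$ wavelet of \citet{Daub} with support in $[0,2^m]$, then $\psi(x)=\prod_{i\le d}2^{m/2}\psi_0(2^mx_i)$ has these properties.

\begin{assumption}\label{ass}~
\begin{enumerate}
\item We have $d\le p\le n$, and the first $d$ coordinates of $\X$ are uniformly distributed on $[0,1]^d$. The error $\varepsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, is independent of $\X$.
\item For some $\tau>0$ and i.i.d.\ standard normal $\xi_{jk}$, independent of design and errors,
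\[
f=\sum_{j,k}\tau_j\xi_{jk}\psi_{jk},\qquad\tau_j\coloneqq\tau2^{-j(\beta+d/2)}.
\]
\item The numbers $B,C\ge1$ and $T\ge\sigma^2$ are fixed, $n\le r\le n^2$ and $L_0\le L\le n^{\gamma_0}$. Here $L_0$ is a sufficiently large and $\gamma_0>0$ a sufficiently small constant.
\end{enumerate}
\end{assumption}

The third condition covers the choices $L\asymp\log n$, $r=C_2n$ and $\lambda=n/\Xi_0$ in \citet[Proposition~4]{ST}. The function $f$ does not change with $n$, and $\|f\|_\infty<C$ has positive probability. Our statements are frequentist ones for fixed $f$. We say that a statement holds \emph{typically} if, for almost every $f$ with $\|f\|_\infty<C$, its probability given $f$ tends to one as $n\to\infty$. Constants may depend on $\beta,d,\psi,\tau,\sigma,T,B,C$ and on the fixed numbers $\kappa,\Lambda$ below, but not on $n,p,r,L$ or $f$. Set
\[
N\coloneqq n^{d/(2\beta+d)},\qquad\epsilon_n^2\coloneqq\frac Nn=n^{-2\beta/(2\beta+d)},\qquad s_n\coloneqq\frac N{L\log n}.
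\]

\begin{thm}[Size and precision]\label{thm:size}
Grant Assumption~\ref{ass} and fix $\kappa\in(0,1)$. There are constants $c,A>0$ such that, typically, $\Pi_\lambda(\cdot\mid\Dn)$ assigns mass at least $1-\e^{-cs_n}$ to the set of all $\theta$ with the following properties:
\begin{enumerate}
\item[(i)] $c\epsilon_n^2\le\Ex(f_\theta)\le A\epsilon_n^2$ and $\Ex_n(f_\theta)\le A\epsilon_n^2$.
\item[(ii)] $cs_n\le|\I(\theta)|\le As_n$ and $2-\kappa\le|\I(\theta)|/|\I^\circ(\theta)|\le2+\kappa$.
\item[(iii)] For every $b\in\N_0$,
\[
\Ex(f_{[\theta]_b})\ge c\,\epsilon_n^2\Big(\frac{L\log n}{b+\log n}\Big)^{2\beta/d}.
\]
\item[(iv)] $n^{cL}\le\Gamma(\theta)\le n^{AL}$.
\end{enumerate}
\end{thm}

\begin{rem}
The bound in (iii) is proved for every network with at most $|\I(\theta)|$ active weights in $2^{-b}\mathbb Z\cap[-B,B]$, so retraining after rounding does not help. Conversely, $b\ge6L\log_2n$ digits reproduce $f_\theta$ up to $n^{-2}$, see \eqref{eq:lip}. The precision needed to keep the rate is thus of exact order $L\log n$.
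\end{rem}

The stochastic error in the oracle inequality of \citet{ST} is $|\I|L\log(n)/n$. By (i) and (ii), this term has the exact order of the risk when it is evaluated at the active set of the draw. Additional layers change neither of the two orders, because the posterior responds with fewer and more precise weights. At logarithmic depth a draw has of order $N/\log^2n$ weights and needs of order $\log^2n$ digits. At polynomial depth, the number of weights is below the effective dimension by a power of $n$, and rounding to $O(\log n)$ digits increases the risk by a power of $n$.

If $k_l\le r$ is the largest number of active entries in a row of $W^{(l)}$, then $\Gamma(\theta)\le\prod_l(1\vee Bk_l)$. So (iv) shows that a fixed proportion of all layers contains a neuron with polynomially many inputs. It also shows that for $L\to\infty$ any polynomial bound on the path norm excludes almost all of the posterior mass.

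To compare minima we use volume, following \citet{HS}. Given a tolerance $\Lambda$, the \emph{flatness} of an active set is
\[
\varphi(\I)\coloneqq\vol_\I\big(\{\theta\in\mathcal S_\I:\Ex_n(f_\theta)\le\Lambda\epsilon_n^2\}\big)^{1/|\I|}.
\]
This is the side length of a cube with the same volume as the entire region of small empirical risk. In particular, it is not affected by passing from $\theta$ to an equivalent network through the rescalings of \citet{DPBB}.

\begin{thm}[Sharp minima]\label{thm:sharp}
Grant Assumption~\ref{ass} and let $\Lambda$ be a sufficiently large constant. There are constants $c,A>0$ such that typically the following holds:
\begin{enumerate}
\item[(i)] Every $\I\ne\emptyset$ with $\min_{\theta\in\mathcal S_\I}\Ex_n(f_\theta)\le(\Lambda-1)\epsilon_n^2$ satisfies $\varphi(\I)\ge n^{-6L}$.
\item[(ii)] There are a set $\I^\flat$ with $|\I^\flat|\le AN$ and a cube of side length $n^{-A}$ in $\mathcal S_{\I^\flat}$ on which $\Ex(f_\theta)\vee\Ex_n(f_\theta)\le\Lambda\epsilon_n^2$. In particular, $\varphi(\I^\flat)\ge n^{-A}$.
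\item[(iii)] $\Pi_\lambda\big(n^{-6L}\le\varphi(\I(\theta))\le n^{-cL}\,\big|\,\Dn\big)\ge1-\e^{-cs_n}$.
\end{enumerate}
\end{thm}

The architecture thus contains rate-optimal networks whose flatness does not deteriorate with the depth, and the posterior concentrates at the opposite end of the possible range. This has a consequence for sampling.

\begin{cor}[Step size]\label{cor:mala}
Under Assumption~\ref{ass} there is a constant $c>0$ such that, typically, every Gaussian Metropolis chain with step size $h\ge n^{-cL}$ and $\theta^{(0)}\sim\Pi_\lambda(\cdot\mid\Dn)$ satisfies
\[
\P\big(\theta^{(0)}=\theta^{(1)}=\dots=\theta^{(k)}\,\big|\,\Dn\big)\ge1-2k\e^{-cs_n},\qquad k\in\N.
\]
\end{cor}

For $L\asymp\log n$, the step size has to be as small as $\exp(-c'\log^2n)$ if the stationary chain is to move at all in polynomial time. This holds for every learning rate.

\section{Proofs}\label{sec:proofs}

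Section~\ref{sec:key} establishes a bound for posterior probabilities, from which Theorem~\ref{thm:size} is deduced in Section~\ref{sec:main}. The other two results follow in Section~\ref{sec:rest}, and all lemmas are proved in Section~\ref{sec:aux}.

We write $\lesssim$ for inequality up to a constant, and $c,A$ denote positive constants that may change from line to line. All estimates are meant for large $n$. We will enlarge $L_0$ finitely many times, which does not affect constants obtained earlier. If $\sum_n\P(E_n)<\infty$, then $\sum_n\P(E_n\mid f)<\infty$ almost surely, so that typically $E_n$ does not occur.

By \citet[Lemma~8]{ST}, we have $\|f_\theta-f_{\theta'}\|_\infty\le4p(2rB)^L|\theta-\theta'|_\infty$ on $[0,1]^p$ for $\theta,\theta'\in[-B,B]^P$. Hence
\begin{equation}\label{eq:lip}
\|f_\theta-f_{\theta'}\|_\infty\le n^{-2}\qquad\text{if }|\theta-\theta'|_\infty\le n^{-6L}.
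\end{equation}
Typically $\frac1n\sum_i|Y_i|\le C+\sigma$, and then all functions $g,g'$ bounded by $C$ satisfy
\begin{equation}\label{eq:stab}
|R_n(g)-R_n(g')|\lesssim\max_i|g(\X_i)-g'(\X_i)|.
\end{equation}
By the Borel--Cantelli lemma, almost surely $\max_k|\xi_{jk}|\le j$ and $\sum_k\xi_{jk}^2\le2^{jd+1}$ for all large $j$. In particular, the series for $f$ converges uniformly. Let $f_N$ be its partial sum over the levels with $2^{jd}\le N$. Given $f$, the variable $\Ex_n(f_N)$ has mean $\Ex(f_N)\lesssim N^{-2\beta/d}=\epsilon_n^2$ and variance $O(\epsilon_n^2/n)$. So typically
\begin{equation}\label{eq:fN}
\|f_N\|_\infty\le C\qquad\text{and}\qquad\Ex(f_N)\vee\Ex_n(f_N)\lesssim\epsilon_n^2.
\end{equation}

\subsection{A bound for posterior probabilities}\label{sec:key}

Put $\rho\coloneqq d/(2\beta+d)$, so that $N=n^\rho$ and $n\tau_j^2=\tau^2(N2^{-jd})^{1/\rho}$. We fix
\begin{gather*}
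a\coloneqq\frac{\rho^2}4\wedge\frac{1-\rho}6,\qquad a'\coloneqq\frac a2\wedge\frac{a\beta}d\wedge\frac\rho{128},\qquad\gamma\coloneqq\frac{\rho a'}3,\qquad\gamma_0\coloneqq\frac\gamma3,\\
K\coloneqq\lceil N^{1/4}\rceil,\qquad\delta\coloneqq n^{-2a},\qquad\Delta\coloneqq Nn^{-a'}.
\end{gather*}
The relevant levels are $\J\coloneqq\{j:Nn^{-\gamma}<2^{jd}\le Nn^a\}$. They contain $M\asymp Nn^a$ coefficients. Let $f^-$ and $f^+$ be the parts of $f$ on the levels below and above $\J$. For $j\in\J$ set
\[
v_j\coloneqq\frac{n\tau_j^2+\sigma^2}T,\qquad u_j\coloneqq(v_j-1)_+\le\frac{n\tau_j^2}T.
\]
The exponents have been chosen such that
\begin{equation}\label{eq:scales}
1+v_j\lesssim n^{a'/3},\qquad\delta M=o(\Delta),\qquad NK^{-1/32}\le\Delta,\qquad n^{a'/3}\Delta\log^2n=o(N/L).
\end{equation}

Let $\Psi\coloneqq(\psi_{jk}(\X_i))\in\R^{n\times M}$, with $j\in\J$, and $G\coloneqq\Psi^\top\Psi/n$. Let $\mathcal X_n$ be the set of $\x\in[0,1]^p$ such that, for all $i\le d$ and $0\le j\le2\log_2n$, we have $x_i<1$ and the fractional part of $2^jx_i$ is at most $1-n^{-4}$. The event
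\[
\Omega_n\coloneqq\big\{\X_1,\dots,\X_n\in\mathcal X_n,\quad\|G-I\|_{\mathrm{op}}\le\delta,\quad|\xi_{jk}|\le j+\log n\text{ for all }j\notin\J\text{ and all }k\big\}
\]
belongs to the $\sigma$-field $\mathcal F$ generated by the design and the $\xi_{jk}$ with $j\notin\J$. On $\Omega_n$, the vector $\mathbf Y=(Y_i)_i$ has a unique representation
\[
\mathbf Y=(f^-(\X_i))_i+\sqrt{T/n}\,\Psi y+\sqrt T\,z,\qquad y\in\R^M,\ z\in\ker\Psi^\top.
\]
Defining $y_g$ and $z_g$ in the same way from $(g(\X_i))_i$, we obtain for any function $g$
\begin{equation}\label{eq:pyth}
\lambda R_n(g)=\tfrac12(y-y_g)^\top G(y-y_g)+\tfrac12|z-z_g|^2.
\end{equation}
Given $\mathcal F$, let $\Q$ be the law of $\mathbf Y$ under which all $y_{jk}\sim\mathcal N(0,v_j)$ and $z\sim\mathcal N(0,(\sigma^2/T)I_{\ker\Psi^\top})$ are independent.

\begin{lem}\label{lem:change}
We have $\sum_n\P(\Omega_n^{\mathsf c})<\infty$. On $\Omega_n$, every Borel set $E$ satisfies $\P(\mathbf Y\in E\mid\mathcal F)^2\le\e^\Delta\Q(E)$.
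\end{lem}

Consequently, events of $\Q$-probability $O(\e^{-2\Delta})$ typically do not occur. We will compare $Z$ with
\[
Z^*\coloneqq\e^{-|z|^2/2}\prod_{j\in\J,\,k}(1+u_j)^{-1/2}\exp\Big(-\frac{y_{jk}^2}{2(1+u_j)}\Big).
\]
If $G$ were the identity, this would be the normalizing constant of a Gaussian prior with variances $u_j$ for $y_g$. These are the variances prescribed by reverse water-filling, see \citet{Berger}.

The next two lemmas show that $\Pi$ imitates this Gaussian prior. Split level $j\in\J$, in the lexicographic order of $k$, into consecutive \emph{blocks} of length
\[
m_j\coloneqq\Big\lfloor\frac{\log K}{32\log(1+n\tau_j^2/T)}\Big\rfloor,
\]
where the last block may be shorter. We have $1\le m_j\lesssim n^{a/\rho}\log n\le N^{1/4}\log n$. Since $1/\rho>1$,
\begin{equation}\label{eq:info}
\sum_{j\ge0}2^{jd}\log(1+n\tau_j^2/T)\lesssim N,
\end{equation}
so the total number $\nu$ of blocks satisfies $\nu\lesssim N/\log n$.

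A \emph{codebook} consists of vectors $\mathbf c_{j,0},\dots,\mathbf c_{j,K-1}\in\R^{m_j}$ for each $j\in\J$, with entries bounded by $\sqrt{u_j}\log n$ in absolute value. A \emph{message} $\omega\in\{0,\dots,K-1\}^\nu$ assigns a letter to each block. Filling every block with (an initial segment of) the codeword for its level and letter gives a vector $y(\omega)\in\R^M$ and a function
\[
g_\omega\coloneqq f^-+\sqrt{T/n}\sum_{j\in\J,\,k}y_{jk}(\omega)\psi_{jk}.
\]

\begin{lem}\label{lem:code}
With $\Q$-probability at least $1-\e^{-2\Delta}$ there is a codebook, depending on $y$, such that
\[
K^{-\nu}\sum_\omega\exp\big(-\tfrac12|y-y(\omega)|^2-\tfrac12|z|^2\big)\ge\e^{-N/L}Z^*.
\]
\end{lem}

\begin{lem}\label{lem:prior}
On $\Omega_n$, for every codebook there are disjoint sets $\Theta_\omega$ with $\Pi(\Theta_\omega)\ge\e^{-AN/L}K^{-\nu}$ such that $|f_\theta-(-C)\vee(g_\omega\wedge C)|\le1/n$ on $\mathcal X_n$ for all $\theta\in\Theta_\omega$.
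\end{lem}

The standard argument, see \citet[Lemma~1]{GvdV}, excludes sets of prior mass $\e^{-AN}$ from the posterior. The following bound divides this exponent by the depth.

\begin{prop}[Posterior versus prior]\label{prop:key}
There is a constant $A$ such that, for any sequence of deterministic Borel sets $\mathcal B_n\subseteq\R^P$, typically
\[
\Pi_\lambda(\mathcal B_n\mid\Dn)\le\e^{AN/L}\,\Pi(\mathcal B_n)\qquad\text{and}\qquad\Pi_\lambda\big(\Ex_n(f_\theta)>A\epsilon_n^2\,\big|\,\Dn\big)\le\e^{-N}.
\]
\end{prop}

\begin{proof}
We work on $\Omega_n$. By the exponential tail bound for $\chi^2$ variables, the event
\[
E\coloneqq\Big\{\sum_{j\in\J,\,k}y_{jk}^2/v_j\le2M,\quad\sum_{j\in\J:\,2^{jd}\le N}\ \sum_ky_{jk}^2/v_j\le4N\Big\}
\]
satisfies $\Q(E^{\mathsf c})\le\e^{-cN}$. So it typically occurs.

\emph{The numerator.} Fix a function $g$. By \eqref{eq:pyth}, $G\succeq(1-\delta)I$ and $1+u_j\ge v_j$, we have on $E$
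\[
\frac{\e^{-\lambda R_n(g)}}{Z^*}\le\e^{\delta M}\,\e^{\langle z,z_g\rangle-|z_g|^2/2}\prod_{j\in\J,\,k}(1+u_j)^{1/2}\exp\Big(\frac{1-\delta}2\Big(\frac{y_{jk}^2}{1+u_j}-(y_{jk}-y_{g,jk})^2\Big)\Big).
\]
Under $\Q$ the factors are independent. The one involving $z$ has mean at most $1$, because $\sigma^2\le T$. Abbreviate $t=y_{g,jk}$. If $u_j>0$, then $v_j=1+u_j$, and the mean of factor $(j,k)$ is at most
\[
\int(2\pi)^{-1/2}\e^{-(1-\delta)(x-t)^2/2}\,\dd x=(1-\delta)^{-1/2}.
\]
If $u_j=0$, then $v_j\le1$, and the mean is $\exp\big(\frac{1-\delta}2t^2((1-\delta)v_j-1)\big)\le1$. Therefore $\E_\Q[\mathbf 1_E\,\e^{-\lambda R_n(g)}/Z^*]\le\e^{2\delta M}\le\e^\Delta$ for every $g$. Fubini's theorem, Markov's inequality and Lemma~\ref{lem:change} show that typically
\begin{equation}\label{eq:num}
\int_{\mathcal B_n}\e^{-\lambda R_n(f_\theta)}\,\Pi(\dd\theta)\le\e^{3\Delta}\,\Pi(\mathcal B_n)\,Z^*.
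\end{equation}

\emph{The denominator.} Typically a codebook as in Lemma~\ref{lem:code} exists. Uniformly in codebooks and messages, $\|g_\omega-f^-\|_\infty\lesssim\sum_{j\in\J}2^{-j\beta}\log n\to0$. As $f^-\to f$ uniformly and $\|f\|_\infty<C$, all $g_\omega$ are eventually bounded by $C$. Lemma~\ref{lem:prior} and \eqref{eq:stab} then give
\[
Z\gtrsim\e^{-AN/L}K^{-\nu}\sum_\omega\e^{-\lambda R_n(g_\omega)}.
\]
By \eqref{eq:pyth}, $\lambda R_n(g_\omega)\le\frac{1+\delta}2|y-y(\omega)|^2+\frac12|z|^2$. On $E$ we have $\delta|y-y(\omega)|^2\lesssim\delta Mn^{a'/3}\log^2n=o(N/L)$ by \eqref{eq:scales}. Lemma~\ref{lem:code} thus yields, with a new constant,
\begin{equation}\label{eq:den}
Z\ge\e^{-AN/L}Z^*.
\end{equation}
Dividing \eqref{eq:num} by \eqref{eq:den} proves the first claim.

\emph{The empirical risk.} For $g=f_N$ we have $z_g=0$, and $y_{g,jk}=0$ if $2^{jd}>N$. Hence
\[
\lambda R_n(f_N)\ge\frac12|z|^2+\frac{1-\delta}2\sum_{j\in\J:\,2^{jd}>N}\ \sum_ky_{jk}^2.
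\]
On $E$ it follows that
\[
-\log Z^*\le\lambda R_n(f_N)+\frac12\sum_{j\in\J}2^{jd}\log(1+u_j)+2N+\delta M.
\]
With \eqref{eq:fN}, \eqref{eq:info} and \eqref{eq:den}, we obtain $Z\ge\e^{-\lambda R_n(f)-AN}$. So the posterior mass of $\{\lambda\Ex_n(f_\theta)>(A+1)N\}$ is at most $\e^{-N}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}\label{sec:main}

The geometric weights in \eqref{eq:prior} charge only a factor $2$ per active weight. Being connected to the output is much more expensive.

\begin{lem}\label{lem:core}
\begin{enumerate}
\item[(i)] For all $t\ge1$ we have $\Pi(|\I^\circ(\theta)|\ge t)\le2^{2-N}+n^{-ct}$.
\item[(ii)] Given the core, of size $1\le s\le N$, and the values of its weights, the event $\big||\I(\theta)|-2s\big|>\kappa s$ has probability $O(\e^{-cs})$ under the prior and under the posterior.
\end{enumerate}
\end{lem}

Apply Proposition~\ref{prop:key} to $\mathcal B_n=\{|\I^\circ(\theta)|\ge A_1s_n\}$. Since $n^{-cA_1s_n}=\e^{-cA_1N/L}$, we can choose the constants $A_1$ and $L_0$ so large that typically
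\begin{equation}\label{eq:upper}
\Pi_\lambda\big(|\I^\circ(\theta)|\le A_1s_n,\ \Ex_n(f_\theta)\le A\epsilon_n^2\,\big|\,\Dn\big)\ge1-\e^{-N/L}.
\end{equation}

Next we pass from $\Ex_n$ to $\Ex$. For $s\in\N$ and $b\in\N_0$ let $\mathcal G(s,b)$ be the set of $\theta\in([-B,B]\cap2^{-b}\mathbb Z)^P$ with $|\I(\theta)|\le s$. Then
\begin{equation}\label{eq:count}
\log|\mathcal G(s,b)|\le A_2\,s(b+\log n).
\end{equation}
Put $b_n\coloneqq\lceil6L\log_2n\rceil$. Deleting all weights outside the core and using \eqref{eq:lip}, we see that every $f_\theta$ with $|\I^\circ(\theta)|\le s$ is within $n^{-2}$ of some $f_{\theta'}$ with $\theta'\in\mathcal G(s,b_n)$. For fixed $g$ bounded by $C$ and $\|f\|_\infty\le C$,
\[
\E\big[\e^{-n\Ex_n(g)/(4\sigma^2)}\,\big|\,f\big]=\Big(\int\e^{-(g-f)^2/(8\sigma^2)}\,\dd\P^{\X}\Big)^n\le\e^{-cn\Ex(g)}.
\]
For any constant $A'$, the set $\mathcal G(\lceil A's_n\rceil,b_n)$ has $\e^{O(N)}$ elements. Markov's inequality, a union bound and \eqref{eq:stab} show that typically
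\begin{equation}\label{eq:unif}
\Ex(f_\theta)\lesssim\Ex_n(f_\theta)_++\epsilon_n^2\qquad\text{for all }\theta\in[-B,B]^P\text{ with }|\I^\circ(\theta)|\le A's_n.
\end{equation}
Together with \eqref{eq:upper}, this gives the upper bounds in (i).

For the lower bounds we weigh the number of networks against small ball probabilities of $f$. This kind of argument is used by \citet{Ohn}; see \citet{BGKP} for worst-case bounds with quantized weights.

\begin{lem}\label{lem:small}
Let $A',\Lambda'>0$ be constants and let $L_0$ be sufficiently large. Almost surely, the following holds for all large $n$:
\begin{enumerate}
\item[(i)] $\Ex(f_\theta)\gtrsim(s(b+\log n))^{-2\beta/d}$ for all $s\in\N$, $b\in\N_0$ and $\theta\in\mathcal G(s,b)$.
\item[(ii)] $\vol_\I(\{\theta\in\mathcal S_\I:\Ex(f_\theta)\le\Lambda'\epsilon_n^2\})\le\e^{-c'N}$ whenever $1\le|\I|\le A's_n$, where $c'>0$ depends on $\Lambda'$.
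\end{enumerate}
\end{lem}

Let $\theta$ belong to the set in \eqref{eq:upper} and put $s\coloneqq|\I^\circ(\theta)|\vee1$. Lemma~\ref{lem:small}(i) with $b=b_n$ gives
\[
\Ex(f_\theta)^{1/2}\ge c(sL\log n)^{-\beta/d}-n^{-2}\gtrsim\epsilon_n(s_n/s)^{\beta/d}.
\]
As $s\le A_1s_n$, this completes (i). As $\Ex(f_\theta)\lesssim\epsilon_n^2$, it also shows $|\I^\circ(\theta)|\gtrsim s_n$. Now Lemma~\ref{lem:core}(ii) yields (ii) outside a set of posterior mass $\e^{-cs_n}$. Since then $[\theta]_b\in\mathcal G(\lceil As_n\rceil,b)$, part (iii) follows from Lemma~\ref{lem:small}(i).

The upper bound in (iv) follows from $\Gamma\coloneqq\Gamma(\theta)\le(rB)^{L+1}$. For the lower bound, iterating \eqref{eq:net} gives $|\x^{(l)}|_\infty\le(1+LB)\Gamma$. Let $\mathbf d^{(l)}$ be the vector of absolute differences between layer $l$ of $\theta$ and of $[\theta]_b$. Rounding towards zero does not increase absolute values, so entrywise
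\[
\mathbf d^{(l)}\le|W^{(l)}|\,\mathbf d^{(l-1)}+2^{-b}\big(r|\x^{(l-1)}|_\infty+1\big).
\]
Thus $\|f_\theta-f_{[\theta]_b}\|_\infty\lesssim L^2r\Gamma^22^{-b}$, which is $O(1/n)$ for $b=\lceil\log_2(n^4\Gamma^2)\rceil$. For this $b$ we have $\Ex(f_{[\theta]_b})\lesssim\epsilon_n^2$, and (iii) forces $\log\Gamma+\log n\gtrsim L\log n$. This proves (iv) if $L_0$ is large enough.\hfill\qed

\subsection{Remaining proofs for Section~\ref{sec:results}}\label{sec:rest}

\subsubsection{Proof of Theorem~\ref{thm:sharp}}

Every point of $\mathcal S_\I$ lies in a subcube of side length $n^{-6L}$. By \eqref{eq:lip} and \eqref{eq:stab}, $\Ex_n(f_\theta)$ varies by $O(n^{-2})$ on it, which proves (i). Part (ii) follows from \eqref{eq:stab}, \eqref{eq:fN}, $\P(\X\notin\mathcal X_n)\le n^{-3}$ and the next lemma.

\begin{lem}\label{lem:flat}
For almost every $f$ with $\|f\|_\infty<C$ and all large $n$, there are a set $\I^\flat$ with $|\I^\flat|\lesssim N$ and a cube of side length $n^{-A}$ in $\mathcal S_{\I^\flat}$ all of whose elements satisfy $|f_\theta-f_N|\le1/n$ on $\mathcal X_n$.
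\end{lem}

For (iii), let $\theta$ have the properties in Theorem~\ref{thm:size} and set $\I=\I(\theta)$. If $\Lambda$ is large enough, the lower bound follows from (i). By \eqref{eq:unif}, the set in the definition of $\varphi(\I)$ is contained in $\{\theta'\in\mathcal S_\I:\Ex(f_{\theta'})\le\Lambda'\epsilon_n^2\}$ for some constant $\Lambda'$. Lemma~\ref{lem:small}(ii) gives
\[
\varphi(\I)\le\e^{-c'N/|\I|}\le\e^{-c'N/(As_n)}=n^{-c'L/A}.\tag*{\qed}
\]

\subsubsection{Proof of Corollary~\ref{cor:mala}}

With $A$ from Theorem~\ref{thm:size}, let $\mathcal V\coloneqq\{\theta\in[-B,B]^P:|\I(\theta)|\le As_n,\ \Ex(f_\theta)\le A\epsilon_n^2\}$. If the chain moves, then either its new state is outside $\mathcal V$ or the proposal is in $\mathcal V$. By stationarity, the first event has probability at most $\e^{-cs_n}$.

A proposal on $\I$ almost surely has active set $\I$, so the second event requires $|\I|\le As_n$. The proposal density is then at most $h^{-|\I|}\le\e^{cAN}$, whatever its mean. By Lemma~\ref{lem:small}(ii), the second event has probability at most $\e^{(cA-c')N}\le\e^{-cs_n}$ if $c$ is small enough. A union bound over $k$ steps finishes the proof.\hfill\qed

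\subsection{Proofs of the auxiliary results}\label{sec:aux}

\subsubsection{Proof of Lemma~\ref{lem:change}}

We have $\P(\X\notin\mathcal X_n)\le d(2\log_2n+1)n^{-4}\le n^{-3}$. The condition on the $\xi_{jk}$ fails with probability at most $\sum_j2^{jd+1}\e^{-(j+\log n)^2/2}\lesssim\e^{-(\log n)^2/2}$. The matrix $G$ has mean $I$. It is a sum of $n$ independent positive semidefinite matrices of norm $O(M/n)$, because at any point at most one $\psi_{jk}$ per level is nonzero. The matrix Chernoff inequality \citep[Theorem~1.1]{Tropp} gives
\[
\P(\|G-I\|_{\mathrm{op}}>\delta)\le2M\e^{-c\delta^2n/M},\qquad\text{where}\quad\delta^2n/M\gtrsim n^{1-\rho-5a}\ge n^a.
\]
These bounds are summable. On $\Omega_n$ we also have
\[
n\|f^+\|_\infty^2\lesssim n(Nn^a)^{-2\beta/d}\log^2n=Nn^{-2a\beta/d}\log^2n=o(\Delta).
\]

Given $\mathcal F$, the vector $\mathbf Y$ is Gaussian with a covariance matrix $V\succeq\sigma^2I$. Its mean differs from that under $\Q$ by $(f^+(\X_i))_i$. In the coordinates $(y,z)$, the only difference between $V$ and the covariance matrix $V_0$ of $\Q$ is that $y$ has covariance $\operatorname{diag}(n\tau_j^2/T)+(\sigma^2/T)G^{-1}$ instead of $\operatorname{diag}(n\tau_j^2/T)+(\sigma^2/T)I$.

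Hence an affine map sends $\Q$ to $\mathcal N(0,I)$ and the conditional law of $\mathbf Y$ to $\bigotimes_i\mathcal N(\mu_i,1+e_i)$. Here $|e_i|\le2\delta$, at most $M$ of the $e_i$ are nonzero, and $|\mu|^2\le2n\|f^+\|_\infty^2/\sigma^2$. Under $\Q$, the second moment of the likelihood ratio equals
\[
\prod_i(1-e_i^2)^{-1/2}\exp\Big(\frac{\mu_i^2}{1-e_i}\Big)\le\e^\Delta.
\]
The claim follows from the Cauchy--Schwarz inequality.\hfill\qed

\subsubsection{Proof of Lemma~\ref{lem:code}}

We use random coding, as in the soft covering argument of \citet{Wyner}. Consider a block of length $m$ on level $j$. Let $\bar y$ be the corresponding part of $y$, and put $u=u_j$ and $U(\mathbf c)\coloneqq\e^{-|\bar y-\mathbf c|^2/2}$. For $\mathbf c\sim\mathcal N(0,uI_m)$,
\[
\mu\coloneqq\E_{\mathbf c}U(\mathbf c)=(1+u)^{-m/2}\e^{-|\bar y|^2/(2+2u)},\qquad\E_{\mathbf c}U(\mathbf c)^2=(1+2u)^{-m/2}\e^{-|\bar y|^2/(1+2u)}.
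\]
It follows that
\begin{equation}\label{eq:H}
\frac{\E_{\mathbf c}U(\mathbf c)^2}{\mu^2}\le\e^H\quad\text{and}\quad\log\frac\mu{U(0)}\le(1+u)H,\qquad\text{where}\quad H\coloneqq\frac m2\log(1+u)+\frac{u|\bar y|^2}{(1+u)^2}.
\end{equation}

Call the block \emph{bad} if $H>\frac14\log K$. If $u>0$, then $|\bar y|^2/(1+u)\sim\chi^2_m$ under $\Q$, and if $u=0$, then $H=0$. In both cases $\E_\Q\e^{H/2}=(1+u)^{3m/4}\le K^{1/32}$ by the choice of $m_j$. Therefore
\[
\E_\Q\exp\big(\tfrac14H\mathbf 1_{\text{bad}}\big)\le1+K^{-1/16}\,\E_\Q\e^{H/2}\le1+K^{-1/32}.
\]
The $\nu\le N$ blocks are independent under $\Q$. By Markov's inequality and \eqref{eq:scales}, the sum of $H$ over all bad blocks is at most $12\Delta$ with $\Q$-probability at least $1-\e^{-2\Delta}$. Fix such a $y$.

Set $\mathbf c_{j,0}=0$ and draw all other codewords independently from $\mathcal N(0,u_jI_{m_j})$. For a given block, let $\bar U$ be the average of $U$ over its $K$ codewords, and call $(\log(\mu/\bar U))_+$ its \emph{loss}. Since $\bar U\ge U(0)/K$, the loss never exceeds $\log K+(1+u)H$. The total loss of the bad blocks is thus $O(n^{a'/3}\Delta)$.

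For any other block, Chebyshev's inequality and \eqref{eq:H} show that
\[
\bar U\ge(1-K^{-1/4})(1-K^{-1})\mu\qquad\text{with probability at least }1-2K^{-1/4}.
\]
Its expected loss is therefore $O(K^{-1/4}(1+u)\log K)$. The expected total loss is $O(n^{a'/3}\Delta)=o(N/L)$, so with probability tending to one the total loss is at most $N/L$. The codewords have at most $n$ entries altogether, so they also obey the bound $\sqrt{u_j}\log n$ with probability tending to one.

Choose a codebook with both properties. The claim follows because $K^{-\nu}\sum_\omega\e^{-|y-y(\omega)|^2/2}$ is the product of $\bar U$ over all blocks, while $\e^{|z|^2/2}Z^*$ is the product of $\mu$.\hfill\qed

\subsubsection{Proofs of Lemmas~\ref{lem:prior} and~\ref{lem:flat}}

A \emph{circuit} is a ReLU network whose weights are bounded by a fixed power of $n$. Its \emph{size} is the number of nonzero weights. We represent an intermediate real number $t$ by the two neurons $t_+$ and $(-t)_+$. It can then be carried through a layer with four weights, and circuits can be composed and run in parallel.

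\medskip\noindent\emph{Step 1: Elementary operations.} The following operations have circuits of bounded depth.

(a) A continuous piecewise linear function on $\R$ with $m$ pieces and polynomially bounded knots, values at the knots and slopes needs one hidden layer and size $O(m)$. This includes \emph{tables}, that is, polynomially bounded functions on $\{0,\dots,m-1\}$.

(b) For fixed $i$ and $A$, size $O(K)$ suffices to compute $\lfloor t\rfloor$ for all $t\in[0,K^i)$ with fractional part at most $1-n^{-A}$. For $i=1$ this follows from (a). For larger $i$ we use induction and $\lfloor t\rfloor=K\lfloor t/K\rfloor+\lfloor t-K\lfloor t/K\rfloor\rfloor$, where $t/K$ has fractional part at most $1-n^{-A-1}$. In particular, integers up to $n$ can be divided with remainder by a given integer up to $n$.

(c) For fixed $A$, size $O(K)$ suffices to multiply numbers in $[-n,n]$ up to an error $n^{-A}$. This is a version in base $K$ of the construction of \citet{Y17}. Let $\chi(t)=t(1-t)$ on $[0,1]$, let $\chi_K$ be its linear interpolation at the multiples of $1/K$, and let $\chi_0$ be a continuous zigzag that maps each of the $K$ subintervals affinely onto $[0,1]$. Then $\chi=\chi_K+K^{-2}\chi\circ\chi_0$. Iterating this identity $i$ times approximates $\chi$ up to $K^{-2i}$. Rescaling and polarization give products.

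\medskip\noindent\emph{Step 2: Evaluating a series.} Let $\x\in\mathcal X_n$, $x=(x_1,\dots,x_d)$ and $2^{jd}\le n$. By (b) we can compute $k_j\coloneqq\lfloor2^jx\rfloor$ and $t_j\coloneqq2^jx-k_j$. Choose $i$ with $K\le2^{id}<2^dK$. We locate $t_j$ in a dyadic cube of side length $2^{-i}$ by (b), look up the Taylor coefficients of $\psi$ of order less than $q$ at a corner of that cube by (a), and evaluate the Taylor polynomial by (c). This yields $\psi(t_j)$ up to $O(K^{-q/d}+n^{-2})=O(n^{-2})$.

For coefficients $|\alpha_{jk}|\lesssim\log n$ on these levels,
\[
\sum_{j,k}\alpha_{jk}\psi(2^jx-k)=\sum_j\alpha_{jk_j}\psi(t_j).
\]
Given circuits for the maps $k\mapsto\alpha_{jk}$, we can thus compute the series on $\mathcal X_n$ up to $1/(2n)$, with bounded additional depth and additional size $O(K\log n)$, apart from carrying $O(\log n)$ numbers along. The bound on the coefficients holds for $g_\omega$ on $\Omega_n$, and almost surely for $f_N$ if $n$ is large.

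\medskip\noindent\emph{Step 3: Weights in $[-1,1]$.} Consider a circuit with $\ell\ge1$ hidden layers, output $g$ and weights bounded by $K^{i_0}$ for a fixed $i_0\in\N$. Divide every matrix by $K^{i_0}$ and the shifts of layer $l$ by $K^{i_0l}$. By homogeneity, the output becomes $K^{-i_0(\ell+1)}g$. Store its positive and negative parts in two neurons. Copying a neuron $K$ times and adding up the copies multiplies it by $K$, using two layers and $2K$ unit weights. After $i_0(\ell+1)$ such steps, the two neurons hold $g_+$ and $(-g)_+$.

We have used $O(\ell)$ layers, duplicated the output weights and added $O(K\ell)$ weights. If the depth is at most $L$, we continue with two chains of unit weights up to layer $L$ and output the difference. Any such network of size $O(N)$ fits into width $r\ge n$.

\medskip\noindent\emph{Step 4: Proof of Lemma~\ref{lem:flat}.} Store the coefficients of $f_N$ in tables. Steps 2 and 3 give a network with an active set $\I^\flat$ of size $O(N)$ that is within $1/(2n)$ of $f_N$ on $\mathcal X_n$. It consists of a part of bounded depth followed by the two chains. Perturb the active weights by at most $\eta$ within $[-1,1]$. The two neurons at the end of the first part change by at most $n^{O(1)}\eta$, and each chain multiplies its input by a factor in $[1-L\eta,1]$. For $\eta=n^{-A}$ with a large constant $A$, the output on $\mathcal X_n$ changes by at most $1/(2n)$. Clipping does not increase the error, since eventually $\|f_N\|_\infty\le C$.

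\medskip\noindent\emph{Step 5: Reading a message from the weights.} We now compute $g_\omega$. The coefficients of $f^-$ are stored in tables of total size $O(Nn^{-\gamma})$. Let $D\le L$ be a positive integer. On each level $j\in\J$, group the letters of $\omega$ into consecutive \emph{words} of $D$ letters, padding the last word with zeros. A word $(\omega_1,\dots,\omega_D)$ is represented by any of the numbers
\begin{equation}\label{eq:word}
w=\sum_{t=1}^D\omega_t(K+1)^{-t}+(K+1)^{-D}\zeta\in(0,1),\qquad\zeta\in(0,\tfrac12].
\end{equation}
Arrange the words of level $j$ row by row in a square array $(w_{ii'})$ with $\lceil\sqrt N\rceil$ rows, and set unused entries to zero.

By divisions with remainder, we obtain from $k_j$ its position within its block, the position $t^*$ of the letter of that block within its word, and the row $i_1$ and column $i_2$ of that word. Then
\[
w_{i_1i_2}=\sum_{i'}\Big(\sum_iw_{ii'}\big(1-|i-i_1|\big)_+-|i'-i_2|\Big)_+.
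\]
In this circuit each word occurs as exactly one weight of a hidden layer. We call these weights \emph{free}. The number of other weights in it is $O(\sqrt N)$.

Starting from $w^{(0)}=w_{i_1i_2}$, the recursion
\[
\omega_t=\lfloor(K+1)w^{(t-1)}\rfloor,\qquad w^{(t)}=(K+1)w^{(t-1)}-\omega_t,\qquad t=1,\dots,D,
\]
recovers the letters. The digit $K$ never occurs, so $w^{(t)}\le K/(K+1)$ for all $t$. Each step is therefore computed exactly by (b), with a bound on the weights that does not depend on $D$. Along the way we accumulate $\omega_{t^*}=\sum_t(\omega_t-K|t-t^*|)_+$. Finally, a table of size $Km_j\lesssim\sqrt N\log n$ turns this letter and the position within the block into the required coefficient of $g_\omega$.

After Steps 2 and 3, and before the chains are added, the depth is at most $A_3D$ for a constant $A_3\ge1$. We take $L_0\ge A_3$ and $D\coloneqq\lfloor L/A_3\rfloor$. The resulting network has depth $L$, and its output is within $1/(2n)$ of $g_\omega$ on $\mathcal X_n$. Only its free weights depend on $\omega$. The numbers $S$ of free weights and $F$ of other active weights satisfy
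\[
S\le\frac\nu D+|\J|\lesssim s_n,\qquad F\lesssim Nn^{-\gamma}+\big(\sqrt N\log n+LK\big)\log n\lesssim Nn^{-\gamma}.
\]

\medskip\noindent\emph{Step 6: Proof of Lemma~\ref{lem:prior}.} Let $\I$ be the active set from Step 5. Define $\Theta_\omega\subseteq\mathcal S_\I$ by two requirements: the free weights are of the form $K^{-i_0}w$ with $w$ as in \eqref{eq:word}, and the other weights are within $n^{-6L}$ of their values in Step 5. These sets are disjoint, and the approximation property follows from \eqref{eq:lip}. By \eqref{eq:prior} and $\binom P{|\I|}\le P^{|\I|}$,
\[
\Pi(\Theta_\omega)\ge(4BP)^{-(S+F)}\,n^{-6LF}\,(2K^{i_0})^{-S}\,(K+1)^{-SD}.
\]
We have $SD\le\nu+L|\J|$ and $(K+1)^\nu\le K^\nu\e^{\nu/K}$. Since $L\le n^{\gamma/3}\le K$, we conclude that
\[
-\log\big(K^\nu\Pi(\Theta_\omega)\big)\lesssim S\log n+FL\log n+L\log^2n+\frac\nu K\lesssim\frac NL.\tag*{\qed}
\]

\subsubsection{Proof of Lemma~\ref{lem:core}}

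\emph{(i)} A core of size $s$ has at most $s+1$ connected neurons, each with at most $r+1$ incoming weights. List these neurons layer by layer, starting at the output and ordering each layer by index. For each of them write down the indicator vector of its active incoming weights, padded to length $r+1$. The vectors of one layer identify the connected neurons of the preceding layer, so the concatenated string determines the core. Hence there are at most
\[
\binom{(s+1)(r+1)}s\le(2\e(r+1))^s
\]
cores of size $s$. Given $|\I(\theta)|=i\le N$, a fixed set of size $s$ is contained in $\I(\theta)$ with probability at most $(N/P)^s$. Since $P\ge r(r+1)$, we obtain
\[
\Pi(|\I^\circ(\theta)|\ge t)\le\Pi(|\I(\theta)|>N)+\sum_{s\ge t}(2\e N/r)^s\le2^{2-N}+n^{-ct}.
\]

\emph{(ii)} The empirical risk is a function of the core and its weights. So the conditional distribution is the same under the prior and under the posterior. Let $R$ be the number of all incoming weights of connected neurons, active or not, so that $s\le R\le(s+1)(r+1)$. An active set has the given core if and only if it is the union of this core and a subset of the other $P-R$ indices. The conditional probability $\pi_k$ of $|\I(\theta)|=s+k$ is therefore proportional to $2^{-k}\binom{P-R}k/\binom P{s+k}$, and
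\[
\frac{\pi_{k+1}}{\pi_k}=\frac12\Big(1+\frac s{k+1}\Big)\frac{P-R-k}{P-s-k}.
\]
The last fraction is at most $1$, and for $k\le s$ it is $1-O(N/r)=1-o(1)$. The ratio is thus at most $1-c$ for $k\ge(1+\kappa/2)s$ and at least $1+c$ for $k+1\le(1-\kappa/2)s$. Summing the two geometric tails over $|k-s|>\kappa s$ gives the claim.\hfill\qed

\subsubsection{Proof of Lemma~\ref{lem:small}}

Let $g$ be a fixed bounded function and $t\ge1$. Choose $j$ such that $m\coloneqq2^{jd}\in[t,2^dt)$. By Bessel's inequality, $\Ex(g)\ge\tau_j^2\sum_k(\xi_{jk}-\langle g,\psi_{jk}\rangle/\tau_j)^2$, with the inner product of $L^2(\P^{\X})$. A ball of squared radius $\e^{-3}m$ in $\R^m$ has volume at most $(2\pi\e^{-2})^{m/2}$ and hence standard Gaussian measure at most $\e^{-m}$. Since $\tau_j^2m\ge\tau^24^{-\beta}t^{-2\beta/d}$, it follows that
\begin{equation}\label{eq:ball}
\P\big(\Ex(g)\le c_1t^{-2\beta/d}\big)\le\e^{-t},\qquad c_1\coloneqq\e^{-3}\tau^24^{-\beta}.
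\end{equation}

\emph{(i)} Apply \eqref{eq:ball} with $t=(A_2+3)s(b+\log n)$ to every element of $\mathcal G(s,b)$. By \eqref{eq:count}, the claim fails with probability at most $\sum_{s\ge1,\,b\ge0}\e^{-3s(b+\log n)}\lesssim n^{-3}$, which is summable.

\emph{(ii)} Define $c'$ by $c_1(3c')^{-2\beta/d}=\Lambda'$ and apply \eqref{eq:ball} with $t=3c'N$. By Fubini's theorem,
\[
\E\sum_{1\le|\I|\le A's_n}\vol_\I\big(\{\theta\in\mathcal S_\I:\Ex(f_\theta)\le\Lambda'\epsilon_n^2\}\big)\le2(2BP)^{A's_n}\e^{-3c'N}=\e^{O(N/L)-3c'N}.
\]
If $L_0$ is large, this is at most $\e^{-2c'N}$. Markov's inequality and the Borel--Cantelli lemma complete the proof.\hfill\qed

\begin{thebibliography}{99}

\bibitem[Bartlett et al.(2019)]{BHLM} Bartlett, P.~L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20(63), 1--17.

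\bibitem[Bartlett et al.(1998)]{BMM} Bartlett, P.~L., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}, 10, 2159--2173.

\bibitem[Berger(1971)]{Berger} Berger, T. (1971). \emph{Rate Distortion Theory}. Prentice-Hall.

\bibitem[B\"olcskei et al.(2019)]{BGKP} B\"olcskei, H., Grohs, P., Kutyniok, G., and Petersen, P. (2019). Optimal approximation with sparsely connected deep neural networks. \emph{SIAM J. Math. Data Sci.}, 1, 8--45.

\bibitem[Daubechies(1992)]{Daub} Daubechies, I. (1992). \emph{Ten Lectures on Wavelets}. SIAM.

\bibitem[Dinh et al.(2017)]{DPBB} Dinh, L., Pascanu, R., Bengio, S., and Bengio, Y. (2017). Sharp minima can generalize for deep nets. In \emph{International Conference on Machine Learning}.

\bibitem[Dinh et al.(2024)]{DHN} Dinh, V.~C., Ho, L.~S.~T., and Nguyen, C.~V. (2024). Hamiltonian Monte Carlo on ReLU neural networks is inefficient. arXiv:2410.22065.

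\bibitem[Donoho(2002)]{Donoho} Donoho, D.~L. (2002). The Kolmogorov sampler. Technical report, Stanford University.

\bibitem[Dziugaite and Roy(2017)]{DR} Dziugaite, G.~K. and Roy, D.~M. (2017). Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. In \emph{Uncertainty in Artificial Intelligence}.

\bibitem[Ghosal and van der Vaart(2007)]{GvdV} Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. \emph{Ann. Statist.}, 35, 192--223.

\bibitem[Hinton and van Camp(1993)]{HvC} Hinton, G.~E. and van Camp, D. (1993). Keeping the neural networks simple by minimizing the description length of the weights. In \emph{Conference on Computational Learning Theory}.

\bibitem[Hochreiter and Schmidhuber(1997)]{HS} Hochreiter, S. and Schmidhuber, J. (1997). Flat minima. \emph{Neural Comput.}, 9, 1--42.

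\bibitem[MacKay(1992)]{MacKay} MacKay, D.~J.~C. (1992). A practical Bayesian framework for backpropagation networks. \emph{Neural Comput.}, 4, 448--472.

\bibitem[Ohn(2026)]{Ohn} Ohn, I. (2026). Adaptive deep credible sets. arXiv:2612.34116.

\bibitem[Polson and Ro\v{c}kov\'a(2018)]{PR} Polson, N.~G. and Ro\v{c}kov\'a, V. (2018). Posterior concentration for sparse deep learning. In \emph{Advances in Neural Information Processing Systems}. arXiv:1803.09138.

\bibitem[Schmidt-Hieber(2020)]{SH} Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48, 1875--1897.

\bibitem[Steffen and Trabs(2022)]{ST} Steffen, M.~F. and Trabs, M. (2022). A PAC-Bayes oracle inequality for sparse neural networks. arXiv:2204.12392.

\bibitem[Tropp(2012)]{Tropp} Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 389--434.

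\bibitem[Wyner(1975)]{Wyner} Wyner, A.~D. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory}, 21, 163--179.

\bibitem[Yarotsky(2017)]{Y17} Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Netw.}, 94, 103--114.

\bibitem[Yarotsky(2018)]{Y18} Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Conference on Learning Theory}.

\bibitem[Yarotsky and Zhevnerchuk(2020)]{YZ} Yarotsky, D. and Zhevnerchuk, A. (2020). The phase diagram of approximation rates for deep neural networks. In \emph{Advances in Neural Information Processing Systems}. arXiv:1906.09477.

\end{thebibliography}

\end{document}
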